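# The memory time of networks of integrate-and-fire neurons with common noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a network of $N$ leaky integrate-and-fire neurons can remember its initial state when the input noises have pairwise correlation $\rho^2$. Throughout, $\rho$ is bounded away from one, and refractory periods and reset depths are bounded above and away from zero. Put $\Lambda=1+(N-1)\rho^2$. For any connectivity with bounded total synaptic strength per neuron, a transmission delay and exponentially fading synapses, the mixing time is at most $\exp(CN\Lambda^{-1}\log(1+\Lambda))$. When $N/\Lambda$ is large, a circuit of two populations with a slow nonlinear synapse attains this order in the exponent. Thus a fixed correlation, however small, reduces the longest possible memory from exponential to polynomial in $N$. For one homogeneous population with gap junctions and linear synapses of any strength, a neuron mixes within time $\exp(CN/\Lambda)$, and this is also sharp. For $\rho>0$, we deduce that the stochastic Fokker–Planck equation of such a population has a unique stationary law and approximates the whole network in total variation, uniformly in time.

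## 1 Introduction

A recurrent network can store information in its own activity, by settling in one of several self-sustained firing patterns. This is the standard model of working memory [1]. Noise eventually erases the pattern. If the noises are independent, however, a macroscopic fraction of the neurons must fluctuate together, and the lifetime can be exponential in their number. Real neurons share part of their input, and we ask how much of the benefit of size then survives.

We consider membrane potentials which evolve below the firing threshold $0$ as
$$
dX^i_t=(-\mu X^i_t+I^i_t)\,dt+\sigma\,dB^i_t,\qquad B^i=\rho W^0+\sqrt{1-\rho^2}\,W^i,\qquad 1\le i\le N. \tag{1.1}
$$
Here $W^0,\dots,W^N$ are independent Brownian motions and $I^i$ is the current received from the network. On reaching $0$, a neuron spikes, stays at $0$ for a random refractory period, and restarts from a random negative level. Our answers involve the quantities
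$$
\Lambda=1+(N-1)\rho^2,\qquad N_\rho=N/\Lambda,\qquad \Xi=N_\rho\log(1+\Lambda).
$$
The number $N_\rho$ is within a factor two of $\min(N,\rho^{-2})$. It is the effective population size familiar from the pooling of correlated neurons [22].

### 1.1 The Fokker–Planck approach and existing literature

Population density equations for such networks were developed in [3, 18]. Hambly, Petronilia, Reisinger and Søjmark [14] recently made the common noise version rigorous. They prove that a homogeneous population converges, on a fixed time interval, to the unique solution of a stochastic Fokker–Planck equation. We use their mechanism of refractory periods and resets. Their results do not address long times.

Without common noise, the limit equation can have several steady states [6]. Convergence to equilibrium is known for weak coupling [7] and, in the absence of delays, for inhibition of any strength and some mildly excitatory regimes [9, 10]. Metastability over exponentially long times was proved in [16] for neurons with independent Poissonian spiking.

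For McKean–Vlasov diffusions, ergodicity with common noise is studied in [2, 8, 11, 17]. The closest result is that of Delarue, Maillet and Tanré [11]: additive common noise restores uniqueness of the invariant law when the attraction to the mean is strong and the private noise is small. In neuroscience, limits on persistent activity were analysed in [4], the effect of correlations on it in [19], and switching caused by shared noise was observed numerically in [21]. We know of no earlier rigorous bounds of the kind proved here.

### 1.2 Key contributions and overview of our approach

We call the time needed to forget the initial state in total variation the *memory time*. Under the assumptions of Section 2, and for large $N_\rho$, its largest possible logarithm has the following order.

| Network | All $N$ and $\rho$ | $\rho=0$ | Small fixed $\rho$, $N\to\infty$ |
|---|---|---|---|
| Arbitrary connectivity, all neurons observed | $N_\rho\log(1+\Lambda)$ | $N$ | $\rho^{-2}\log N$ |
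| Homogeneous, one neuron observed | $N_\rho$ | $N$ | $\rho^{-2}$ |

The upper bounds require neither weak coupling nor any knowledge of the attractors.

The starting point is that adding the same current $u$ to all neurons costs relative entropy of order $N_\rho\int u^2dt$. In a homogeneous population, the recurrent current is itself common to all neurons. We can therefore give two copies of the network the same input, after which their neurons coalesce in pairs. This costs $O(N_\rho)$.

For an arbitrary network, the inputs must be matched through the private noises, which would cost order $N$. We first apply a strong common inhibition, under which disagreements between the copies die out exponentially. After a time of order $\log(1+\Lambda)$, matching costs only $O(N_\rho)$.

This logarithm is necessary. A population that excites itself through the *difference* between its activity and that of a reference population rejects the common noise. A long fluctuation shrinks the difference exponentially, but the circuit amplifies it again unless it has fallen close to the level of the finite-size noise.

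Coupling by a Girsanov shift, and the weak Harris theorem which turns it into a mixing rate, come from [5, 13]. We repeat the latter argument to track its constants. The analysis under inhibition is a form of disagreement percolation [23]. Cancellation of shared input by inhibition is a known mechanism in neuroscience [20].

## 2 Main results

### 2.1 Assumptions and notation

**Assumption 2.1 (Neurons).** We have $\mu,\sigma>0$ and $0\le\rho\le\rho_*<1$. The refractory periods $\varsigma$ are i.i.d. in $[\varsigma_-,\varsigma_+]\subset(0,\infty)$. The reset levels are $-\xi$, with $\xi$ i.i.d. in $[\xi_-,\xi_+]\subset(0,\infty)$. These *marks*, the Brownian motions and the initial state are independent.

The state of a neuron is $z=(x,r,a)$. Here $x$ is its potential and $r\in[0,\varsigma_+]$ its remaining refractory time. Either $x<0=r$, and the neuron is *active*, or $x=0<r$. The list $a\in[0,\infty]^{\mathbb N}$ records the ages of past spikes, with $\infty$ for missing entries. It satisfies $a_{k+1}\ge a_k+\varsigma_-$ and $a_1+r\ge\varsigma_-$. These states form a Polish space $E$.

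Fix $\kappa>0$. Let $\delta_0(a,a')=e^{-\kappa s}$, where $s$ is the smallest age appearing in exactly one of the two lists, and $s=\infty$ if they agree. Then
$$
\delta(z,z')=\max\{\mathbf 1_{\{(x,r)\ne(x',r')\}},\ \delta_0(a,a')\}
$$
is a complete, lower semicontinuous metric on $E$.

For a network state $\mathbf z\in E^N$, write $\langle\cdot\rangle$ for the average over neurons and $U=\langle|x|\rangle$. The network is the Markov process $Z$ whose active neurons obey
$$
dX^i_t=\big(-(\mu+\gamma)X^i_t+H^i(Z_t)\big)dt+\sigma\,dB^i_t,\qquad H^i(\mathbf z)=-\gamma U(\mathbf z)+h^i(a^1,\dots,a^N). \tag{2.1}
$$
We call $H^i$ the *input* of neuron $i$. The terms in $\gamma\ge0$ add up to the gap junction current $\frac{\gamma}{N}\sum_j(X^j-X^i)$.

**Assumption 2.2 (Couplings).** One of the following holds.

**(G)** *General connectivity.* We have $\gamma=0$. Each $h^i$ is Borel and depends only on spikes of age at least $t_d>0$. For some weights $w_{ij}\ge0$ with $\sum_jw_{ij}\le1$,
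$$
|h^i|\le L,\qquad |h^i(a^1,\dots,a^N)-h^i(\tilde a^1,\dots,\tilde a^N)|\le L\sum_jw_{ij}\,\delta_0(a^j,\tilde a^j). \tag{2.2}
$$

**(H)** *Homogeneous population.* We have $h^i=b+\alpha f$, where $b,\alpha\in\mathbb R$ and $f=\langle\sum_kK(a_k)\rangle$. The kernel $K$ is Borel and $|K(t)|\le Le^{-\kappa t}$.

Class (G) includes $h^i=g_i(\sum_jJ_{ij}\sum_kK_{ij}(a^j_k))$ with uniformly bounded Lipschitz $g_i$, uniformly exponentially decaying delayed kernels, and bounded $\sum_j|J_{ij}|$. The graph and the signs are arbitrary. It excludes total weights that grow with $N$, and permanent synaptic changes. In (H) no delay is needed, and (2.2) holds with $w_{ij}=1/N$ after enlarging $L$.

Unless stated otherwise, $C,c>0$ depend only on the parameters in these assumptions. They do not depend on $N$, on $\rho\le\rho_*$, or on the choice of $w$ and $h$ in (G).

### 2.2 The memory time

Let $\mathsf t_k$ be the infimum of the times $t$ with the following property. For any two initial states with all potentials in $[-\xi_+,0]$, the laws of $(X^1_s,\dots,X^k_s)_{s\ge t}$ are within $1/4$ in total variation. Thus the observer sees the entire future of $k$ neurons, but is not given the common noise.

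**Theorem 2.3 (Arbitrary connectivity).** *Let Assumption 2.1 hold.*

1. *Every network satisfying (G) has $\mathsf t_N\le\exp(C\,\Xi)$.*
2. *For every $t_d$ there are $L,\kappa,c,n_0>0$ such that, whenever $N_\rho\ge n_0$, some network satisfying (G) with these parameters has $\mathsf t_N\ge\exp(c\,\Xi)$.*

In particular, $\mathsf t_N\le(1+\Lambda)^{C/\rho^2}$ for $\rho>0$. The network in part 2 uses a rectifying synapse whose threshold depends on $\Lambda$. We do not know whether linear synapses can attain the bound.

**Theorem 2.4 (One population).** *Let Assumption 2.1 and (H) hold.*

1. *For $1\le k\le N$, we have $\mathsf t_k\le\exp(CN_\rho)+C\log k$.*
2. *Let $\gamma=0$, and let $K$ be continuous, zero at $0$ and positive on $(0,\infty)$. If $b=-A$ and $\alpha=A^2$ with $A$ large enough, then there are $c,n_0>0$ such that $\mathsf t_1\ge\exp(cN_\rho)$ whenever $N_\rho\ge n_0$.*

### 2.3 The stochastic Fokker–Planck equation

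Under (H) we also allow $N=\infty$, with $N_\rho=\rho^{-2}$. The state $\mathbf z$ is then a probability measure on $E$ with $U(\mathbf z)<\infty$, and $\langle\cdot\rangle$ denotes integration. The process $Z_t$ is the conditional law, given $W^0$, of a neuron with input $H(Z_t)$. It is constructed in Proposition 3.1.

Let $\nu_t$ be the distribution of the active potentials under $Z_t$. If the data also satisfy [14, Assumption 2.1], then [14, Theorem 2.7] identifies $\nu$ with the solution of the stochastic Fokker–Planck equation [14, (2.4)] with drift
$$
b-(\mu+\gamma)x+\gamma\int y\,\nu_t(dy)+\alpha f_t .
$$
The process $Z$ adds the refractory and synaptic variables that make this equation Markovian.

Let $\Delta$ be the Wasserstein distance for the cost $\delta(z,z')+|x-x'|$. Up to a constant, it dominates $\|\nu-\nu'\|_{TV}+|U-U'|+|f-f'|$.

**Theorem 2.5 (Stationary law and mean-field limit).** *Let Assumption 2.1 and (H) hold, with $\rho>0$.*

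1. *For $N=\infty$, the process $Z$ has a unique stationary law $\pi$. If $\phi$ is Borel, bounded by $1$ and $1$-Lipschitz for $\Delta$, then*
$$
|\mathbb E_{\mathbf z}\phi(Z_t)-\pi(\phi)|\le C(1+U(\mathbf z))\exp\big(-te^{-C/\rho^2}\big).
$$
2. *Start the finite network from i.i.d. states of law $\mathbf z$, where $\langle x^2\rangle<\infty$. Let $\bar X^1,\dots,\bar X^N$ be neurons of the limit model started from $\mathbf z$, independent given $W^0$. Then, for all $T>0$,*
$$
\sup_{t\ge0}\big\|\mathrm{Law}\big((X^1,\dots,X^N)_{[t,t+T]}\big)-\mathrm{Law}\big((\bar X^1,\dots,\bar X^N)_{[t,t+T]}\big)\big\|_{TV}\le C_{\rho,\mathbf z}\sqrt{\frac{T+\log 2N}{N}} .
$$

Part 2 concerns all $N$ neurons jointly. Both parts are statements in law. They do not assert that two populations driven by the same path of $W^0$ synchronize.

### 2.4 Overview of the rest of the paper

Section 3 constructs the processes and the basic coupling. Section 4 proves the upper bounds, Section 5 proves Theorem 2.5, and Section 6 proves the lower bounds.

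## 3 Properties of the particle system and its limit

Put $\mu'=\mu+\gamma$ and $\sigma_1=\sigma\sqrt{1-\rho^2}$. Each time slot $[m\varsigma_-,(m+1)\varsigma_-)$ contains at most one spike and one reset of a given neuron. Without changing the law of the network, we may therefore attach independent marks to the slots, and let each spike or reset use the mark of its slot. In Sections 3–5, the marks are $\mathcal F_0$-measurable and coupled neurons share them.

### 3.1 Well-posedness and moments

Given $W^0$ and the marks, a neuron with deterministic input $g$ is a function of its *driving path* $\int_0^\cdot g+\sigma_1W$. By the Cameron–Martin formula, the density $\mathcal L$ between the laws of the driving paths for two inputs satisfies
$$
\|\mathcal L-1\|_2=\big(e^{\|g-g'\|_{L^2}^2/\sigma_1^2}-1\big)^{1/2}\le C\|g-g'\|_{L^2}, \tag{3.1}
$$
as long as $\|g-g'\|_{L^2}$ stays bounded.

**Proposition 3.1.** *For $N<\infty$, the network has a unique solution for any marks and any continuous paths $B^i$. For $N=\infty$, it has a unique solution with locally bounded input for any continuous path $W^0$. The solutions are measurable and non-anticipating, and under Brownian noise they are Markov.*

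*Proof.* For $N<\infty$, the equation is linear between spikes and resets, and finitely many of these occur in a bounded interval.

For $N=\infty$, fix $T$, the initial state and the path $W^0$. Let $\mathbf z^g_t$ be the law of a neuron with input $g$. Solving on each active period gives
$$
|X_t|\le|X_0|+C_T\big(1+\sup\nolimits_{s\le T}|B_s|\big)+\int_0^t|g_s|\,ds .
$$
Hence $|H(\mathbf z^g_t)|\le C'+\gamma\int_0^t|g|$, where $C'$ depends on the fixed data. The set $\{g:|g_t|\le C'e^{\gamma t}\}$ is therefore preserved by $g\mapsto H(\mathbf z^g)$, and it contains every bounded fixed point.

On this set, apply (3.1) and Cauchy–Schwarz conditionally on the initial state of the neuron. This gives $|H(\mathbf z^g_t)-H(\mathbf z^{g'}_t)|\le C''\|g-g'\|_{L^2(0,t)}$. Picard iteration yields a unique fixed point. The Markov property follows from uniqueness. ∎

**Lemma 3.2 (Moments).** *Let $U_t=U(Z_t)$. Let $X$ be any neuron, driven by a Brownian motion of the underlying filtration, with an adapted input of modulus at most $L+\gamma U_t$. For $p\ge1$, conditionally on $\mathcal F_0$,*
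$$
\|U_t\|_p\le e^{-\mu t}U_0+C_p,\qquad \big\|\sup\nolimits_{[t,t+1]}|X|\big\|_p\le e^{-\mu t}(|X_0|+U_0)+C_p .
$$
*The same holds from any deterministic starting time.*

*Proof.* Resets are at least $\varsigma_-$ apart, and $X=0$ during refractory periods. Variation of constants gives
$$
|X_t|\le e^{-\mu't}|X_0|+\gamma\int_0^te^{-\mu'(t-s)}U_s\,ds+Q_t,\qquad Q_t=C+\sigma\Big|\int_0^te^{-\mu'(t-s)}\mathbf 1_{\{X_s<0\}}dB_s\Big| .
$$
Here $\|\sup_{[t,t+1]}Q\|_p\le C_p$. Averaging over the network and applying Grönwall's lemma,
$$
U_t\le e^{-\mu t}U_0+\langle Q_t\rangle+\gamma\int_0^te^{-\mu(t-s)}\langle Q_s\rangle\,ds .
$$
This proves the first bound. Substituting it in the previous display proves the second. ∎

### 3.2 Coupling with matched inputs

We use a standard form of Harris' argument [12].

**Lemma 3.3.** *Let $G_n,\eta_n\ge0$ be adapted, with $\eta_n$ non-increasing. Suppose that $\mathbb E[G_{n+1}|\mathcal F_n]\le G_n/2+C_1$, and that $\mathbb E[\eta_{n+1}|\mathcal F_n]\le(1-p)\eta_n$ on $\{G_n\le4C_1\}$, where $p>0$. Then*
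$$
\mathbb E[\eta_n(1+G_n)|\mathcal F_0]\le Ce^{-cn}\eta_0(1+G_0),
$$
*with constants depending only on $C_1$ and $p$.*

*Proof.* Put $\beta=p/(6C_1)$. The conditional mean of $\eta_{n+1}(1+\beta G_{n+1})$ is at most $(1-p/2)\eta_n$ if $G_n\le4C_1$, and at most $\eta_n(1+\frac34\beta G_n)$ otherwise. Both are at most a fixed fraction, smaller than one, of $\eta_n(1+\beta G_n)$. ∎

Given two initial states, let $Z$ be the network started from the first. Define $\tilde Z$ from the second by giving its neuron $i$ the input $H^i(Z_t)$ and the same $W^0$. This neuron uses an independent private Brownian motion until it *meets* its partner in $Z$, meaning that their values of $(x,r)$ agree. Afterwards it uses its partner's, so they stay together. By Lévy's theorem, the resulting noises are again independent Brownian motions. We call this the *matched coupling*.

For $N=\infty$, draw one pair of neurons from a coupling of the initial measures and proceed in the same way. Then $\tilde Z_t$ is the conditional law of the second neuron, and $\langle\cdot\rangle$ is conditional expectation given $W^0$.

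For a pair of partners, let $\delta(t)$ be their distance in $\delta$, and put $G_t=|X_t|+|\tilde X_t|+U_t+\tilde U_t$.

**Lemma 3.4 (Coalescence).** *In the matched coupling,*
$$
\mathbb E[\delta(t)(1+G_t)|\mathcal F_0]\le Ce^{-ct}\delta(0)(1+G_0).
$$

*Proof.* The distance equals $1$ before the meeting and decays at rate $\kappa$ afterwards. Lemma 3.2 gives $\mathbb E[G_{s+t}|\mathcal F_s]\le4e^{-\mu t}G_s+C$. Put $t_1=1+\varsigma_+$. By Lemma 3.3, applied with a large time step, it suffices to show that the partners meet by time $t_1+1$ with probability at least $p(R)>0$ when $G_0\le R$. For this we may keep their private noises independent throughout.

The drift on $[-\xi_-,0]$ is at most $\mu'\xi_-+L$. Put $v=\mu'\xi_-+L+\xi_-$. Suppose that the increments of $\sigma B$ stay within $\xi_-/8$ of a line of slope at most $-v$. On any active stretch $[s,t]$ spent in $[-\xi_-,0]$, we then have
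$$
X_t\le X_s-\xi_-(t-s)+\xi_-/4. \tag{3.2}
$$

First require both noises to follow the slope $-v$ in this sense on $[0,t_1]$. This has probability at least some $p_1>0$, uniformly in $\rho\le\rho_*$, since we can keep $W^0$ small and steer the private noises. A maximal stretch as above starts at time $0$ or at level $-\xi_-$. By (3.2), neither neuron spikes during $[1,t_1]$. At time $t_1$, both are active and at or below $-3\xi_-/4$. By Lemma 3.2, for some $R'=R'(R)$, this event occurs together with $|X_{t_1}|+|\tilde X_{t_1}|\le R'$ with probability at least $p_1/2$.

On the next unit interval, require the noise of the lower neuron to follow the slope $-v$, and that of the higher neuron the slope $-v-R'-\xi_-$. This again has probability bounded below, and (3.2) prevents spikes. The input cancels in the difference of the potentials, and the leak pulls this difference towards zero. The prescribed noises therefore force it to vanish. ∎

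### 3.3 The cost of matching

**Lemma 3.5.** *Let $W$ be a finite-dimensional Brownian motion, and let $v$ be progressive with $\mathcal E=\int_0^\infty|v|^2dt<\infty$. Conditionally on $\mathcal F_0$, the law of $W+\int v$ is within $C\,\mathbb E\sqrt{\mathcal E}$ of Wiener measure in total variation. Its relative entropy is at most $\frac12\mathbb E\mathcal E$.*

*Proof.* The entropy bound is Föllmer's inequality [15]. Put $\mathcal L=\exp(-\int_0^\infty v\,dW-\mathcal E/2)$. Apply Girsanov's theorem up to the time when $\int|v|^2$ reaches $n$, and let $n\to\infty$. This shows that the Wiener measure of a set $S$ is at least $\mathbb E[\mathcal L;\,W+\int v\in S]$. The distance is thus at most
$$
\mathbb E(1-\mathcal L)^+\le\mathbb E\Big|\int_0^\infty v\,dW\Big|+\mathbb E\sqrt{\mathcal E}.
$$
The Burkholder–Davis–Gundy inequality completes the proof. ∎

To add the same current $u_t$ to every neuron, give $(W^0,\dots,W^N)$ the drift
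$$
v_t=\frac{N_\rho u_t}{\sigma}\Big(\rho,\frac{\sqrt{1-\rho^2}}N,\dots,\frac{\sqrt{1-\rho^2}}N\Big),\qquad |v_t|^2=\frac{N_\rho u_t^2}{\sigma^2}. \tag{3.3}
$$
For $N=\infty$, where we now assume $\rho>0$, only $W^0$ is shifted.

Define $D(\mathbf z,\tilde{\mathbf z})=\langle\delta\,(1+G)\rangle$. For $N=\infty$, minimize over couplings and start the matched coupling from a minimizer. Lower semicontinuity of the cost gives existence of a minimizer and Borel measurability of $D$.

**Proposition 3.6.** *There is $C_0$ such that the matched coupling satisfies*
$$
\mathbb ED(Z_t,\tilde Z_t)\le C_0e^{-ct}D(\mathbf z,\tilde{\mathbf z}),\qquad \|\mathrm{Law}(\tilde Z)-\mathbb P_{\tilde{\mathbf z}}\|_{TV}\le\Gamma D(\mathbf z,\tilde{\mathbf z}).
$$
*Here $\mathbb P_{\tilde{\mathbf z}}$ is the law of the true network on $[0,\infty)$. One can take $\Gamma=C_0\sqrt{N_\rho}$ under (H) and $\Gamma=C_0N^2$ under (G).*

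*Proof.* The first bound is the average of Lemma 3.4. For the second, $\tilde Z$ is the true network with the added currents $u^i=H^i(Z)-H^i(\tilde Z)$.

Under (H), these are all equal, and $|u_t|\le C\langle\delta(n)(1+|X_t|+|\tilde X_t|)\rangle$ on $[n,n+1]$. Lemmas 3.2 and 3.4 give
$$
\mathbb E\Big(\int_0^\infty u_t^2\,dt\Big)^{1/2}\le\sum_{n\ge0}\mathbb E\sup_{[n,n+1]}|u|\le CD(\mathbf z,\tilde{\mathbf z}).
$$
Now use (3.3) and Lemma 3.5. Under (G), we have $|u^i|\le LN\langle\delta\rangle$. Give each private Brownian motion the drift $u^i/\sigma_1$ and argue in the same way. ∎

## 4 Upper bounds on the memory time

### 4.1 From one coupling attempt to mixing

Put $\mathsf d=1\wedge4\Gamma D$ and $V=U(\mathbf z)+U(\mathbf z')$, and let $P_t$ be the transition kernel. Choose constants $T_*$ and $C_1$ such that, for $T\ge T_*$, we have $C_0e^{-cT}\le1/4$ in Proposition 3.6 and $\mathbb EV_T\le V/2+C_1$.

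**Proposition 4.1.** *Let $T\ge T_*$ and $\mathfrak h\ge0$. Suppose that, whenever $V\le4C_1$, there are random states $Y,Y'$ such that:*

- *their laws have relative entropy at most $\mathfrak h$ with respect to $P_T(\mathbf z,\cdot)$ and $P_T(\mathbf z',\cdot)$, respectively;*
- *$\mathbb E\,\mathsf d(Y,Y')\le1/8$.*

*Put $\lambda=e^{-8(\mathfrak h+1)}/(64T)$. Then any two initial states admit a coupling with*
$$
\mathbb E\,\mathsf d(Z_{nT},Z'_{nT})\le(1+V)e^{-2\lambda nT}. \tag{4.1}
$$
*For $N<\infty$, the two laws of $(X^1,\dots,X^k)_{[t,\infty)}$ are at total variation distance at most*
$$
C(1+V)e^{-\lambda t}+Ce^{-ct}\sum_{i\le k}(1+G^i_0). \tag{4.2}
$$

*Proof.* *Step 1.* Let $V\le4C_1$, and let $g,g'$ be the densities of the laws of $Y,Y'$. Since $\mathbb E\log^+g(Y)\le\mathfrak h+1$, and likewise for $g'$, Markov's inequality shows that
$$
\{\mathsf d(Y,Y')\le1/2,\ \ g(Y)\vee g'(Y')\le e^{8(\mathfrak h+1)}\}
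$$
has probability at least $1/2$. Restrict the law of $(Y,Y')$ to this event and multiply it by $e^{-8(\mathfrak h+1)}$. Its marginals are dominated by the true kernels, so it extends to a coupling of them. For this coupling, $\mathbb E\mathsf d\le1-q$, where $q=e^{-8(\mathfrak h+1)}/4$.

*Step 2.* Following [13], put $\beta=q/(2C_1)$ and $\hat{\mathsf d}=(\mathsf d(1+\beta V))^{1/2}$. Any coupling satisfies
$$
(\mathbb E\hat{\mathsf d}_T)^2\le\mathbb E\mathsf d_T\,(1+\beta\mathbb EV_T),\qquad 1+\beta\mathbb EV_T\le(1+q/2)(1+\beta V).
$$
There are three cases.

- If $\mathsf d<1$, combine the matched coupling with a maximal coupling of $\tilde Z$ to the true network. Proposition 3.6 gives $\mathbb E\mathsf d_T\le\mathsf d/2$.
- If $\mathsf d=1$ and $V\le4C_1$, Step 1 gives $\mathbb E\mathsf d_T\le1-q$.
- If $\mathsf d=1$ and $V>4C_1$, then $\beta V>2q$, so $1+\beta\mathbb EV_T\le1+\frac34\beta V\le(1-q/4)(1+\beta V)$.

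In each case, $\mathbb E\hat{\mathsf d}_T\le(1-q/8)\hat{\mathsf d}$. The Jankov–von Neumann theorem provides a universally measurable choice of such couplings. Iterating gives (4.1).

*Step 3.* Use (4.1) at $s=T\lfloor t/2T\rfloor$, and start the matched coupling there. Replacing the second network by $\tilde Z$ costs at most $\mathbb E\mathsf d(Z_s,Z'_s)\le2(1+V)e^{-\lambda t}$. By Lemmas 3.2 and 3.4, pair $i$ has not met by time $t$ with probability at most $Ce^{-c(t-s)}(1+G_0^i)$. This proves (4.2). ∎

**Proof of Theorem 2.4(1).** Let $V\le4C_1$, so that $D\le C$. Take $(Y,Y')=(Z_T,\tilde Z_T)$ in the matched coupling, with $T=C\log(2N_\rho)$ large enough that $\mathbb E\mathsf d\le1/8$.

The added current satisfies $\mathbb E|u_t|\le Ce^{-ct}$. It has a bounded third moment, because $|u_t|\le C(1+U_t+\tilde U_t)$. By Cauchy–Schwarz, $\mathbb E\int_0^\infty u_t^2dt\le C$. Hence (3.3) and Lemma 3.5 give $\mathfrak h\le CN_\rho$, and
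$$
\lambda\ge e^{-CN_\rho}. \tag{4.3}
$$
This also holds for $N=\infty$. For $N<\infty$, the theorem follows from (4.2). ∎

### 4.2 Arbitrary networks under strong inhibition

We now assume (G), and choose the unit of time so that $t_d=2$.

**Proposition 4.2.** *There is a constant $A$ such that two copies of the network with inputs $h^i-A$ can be coupled with*
$$
\max_i\mathbb E\delta^i(n)\le Ce^{-cn}(1+m_*),\qquad m_*=\max_i\mathbb E|X_0^i-\tilde X_0^i|,\qquad n\in\mathbb N.
$$

*Proof.* Until $A$ is fixed in Step 4, it is assumed large and the constants do not depend on it.

*Step 1: spikes require rough noise.* Call block $n$, the interval $[n,n+1]$, *calm* for a neuron if
$$
\sigma|B_t-B_s|<\xi_-/2+A(t-s)/2\qquad\text{for all }n\le s<t\le n+1,
$$
and *rough* otherwise. On a rough block, the $\frac13$-Hölder seminorm of $B$ is at least $cA^{1/3}$. By Fernique's theorem, this has probability $\eta\le Ce^{-cA^{2/3}}$.

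The drift on $[-\xi_-,0]$ is at most $-A/2-\xi_-$. Within two consecutive calm blocks, an active stretch $[s,t]$ in this region thus satisfies $X_t<X_s+\xi_--\xi_-(t-s)$. It cannot end in a spike if $X_s=-\xi_-$ or if $t-s\ge1$. Therefore a spike in block $n\ge1$ requires block $n-1$ or block $n$ to be rough.

*Step 2: the coupling.* By the delay, the inputs on block $n$ are known at time $(n-1)^+$. Use the same $W^0$ in both copies. Given $W^0$ and $\mathcal F_n$, couple the private noises on block $n$ independently for each $i$, as follows.

If the partners are *together* at time $n$, meaning that their $(x,r)$ agree, couple their driving paths maximally. Let $F_n$ be the event that they are together and this coupling fails. Let $u_n\le2L$ be the largest difference of their inputs on the block. On $F_n$, the driving path of either partner has sub-density $(1-\mathcal L)^+$, with $\mathcal L$ as in (3.1). Hence, for any $\Phi\ge0$ determined by $\mathcal F_n$ and the noise of one partner on the block,
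$$
\mathbb E[\mathbf 1_{F_n}\Phi\,|\,\mathcal F_n]\le Cu_n\,\mathbb E[\Phi^2|\mathcal F_n]^{1/2}. \tag{4.4}
$$

If the partners are *apart*, maximally couple the endpoints of their two linear equations without threshold. These endpoints are Gaussian with a common variance bounded below. Their means differ by at most $|X_n-\tilde X_n|+2L$.

*Step 3: separations are short.* Put $k_0=\lceil\varsigma_+\rceil+2$. Let $\chi_n=1$ if $n<k_0$, or if one of the $k_0$ blocks before time $n$ is rough for either partner. Let $\chi_n=0$ otherwise. If $\chi_n=\chi_{n+1}=0$, both partners are active throughout block $n$. Variation of constants gives
$$
|X_{n+1}-\tilde X_{n+1}|\le e^{-\mu}|X_n-\tilde X_n|+A(\chi_n+\chi_{n+1})+Q_n+\tilde Q_n. \tag{4.5}
$$
Each of $Q_n,\tilde Q_n$ involves one partner only and has conditional second moment at most $C$.

Set $G'_n=|X_n-\tilde X_n|+A\chi_n$. We have $\mathbb E[\chi_{n+j}|\mathcal F_n]\le\chi_n\mathbf 1_{\{j<k_0\}}+2k_0\eta$ and $A\eta\le1$. Therefore
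$$
\mathbb E[G'_{n+j}|\mathcal F_n]\le Ce^{-\mu j}G'_n+C.
$$
If the partners are apart and $G'_n\le R<A$, they are together at time $n+1$ with probability at least $p(R)-2\eta$, where $p(R)>0$. By Lemma 3.3, they remain apart at all the times $n,\dots,n+j$ with conditional probability at most $Ce^{-cj}(1+G'_n)$.

Let $p_n$ be the maximum over $i$ of the probability of being apart at time $n$, and let $\bar u_n=\max_i\mathbb Eu_n^i$. By (4.4) and (4.5), $\mathbb E[\mathbf 1_{F_k}(1+G'_{k+1})]\le CA\bar u_k$. Decomposing at the last failure gives
$$
p_n\le Ce^{-cn}(A+m_*)+CA\sum_{k<n}e^{-c(n-k)}\bar u_k. \tag{4.6}
$$

*Step 4: disagreements die out.* Let $s_n$ be the maximum over $i$ of the probability that the partners have different spikes in $(n,n+1]$. For $n\ge1$, this requires a rough block among $n-1$ and $n$. It also requires $F_{n-1}$, or $F_n$, or that the partners were apart at time $n-1$. Since $u_n$ is $\mathcal F_{n-1}$-measurable, (4.4) gives the first of the bounds
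$$
s_n\le4\eta\,p_{n-1}+C\sqrt\eta\,(\bar u_{n-1}+\bar u_n),\qquad \bar u_n\le Ce^{-\kappa n}+C\sum_{l\le n}e^{-\kappa(n-l)}s_l .
$$
The second follows from (2.2).

Let $c'=\min(c,\kappa)/2$, and let $S$ be the maximum of $e^{c'n}s_n$ over $0\le n\le n_1$. Together with (4.6), the two bounds yield
$$
S\le1+C\sqrt\eta\,\big(m_*+A(1+S)\big).
$$
Fix $A$ so large that $CA\sqrt\eta\le1/2$. Then $S\le C(1+m_*)$ for every $n_1$. The same exponential bound follows for $\bar u_n$ and $p_n$. We conclude from
$$
\mathbb E\delta^i(n)\le p_n+e^{-\kappa n}+\sum_{l<n}e^{-\kappa(n-l-1)}s_l . \qquad∎
$$

**Proof of Theorem 2.3(1).** Let $V\le4C_1$, so that all initial potentials are $O(N)$. We build $(Y,Y')$ in three stages.

First run both networks for time $\mu^{-1}\log N$. All potentials then have bounded second moments.

Next add the current $-A$ for an integer time $T_1$ of order $\log(1+\Lambda)$, using the coupling of Proposition 4.2. Choose $T_1$ so that $\max_i\mathbb E\delta^i\le\Lambda^{-2}$ at the end. Second moments remain bounded, so $\max_i\mathbb E[\delta^i(1+G^i)]\le C/\Lambda$. By (3.3), this stage costs each copy entropy at most $CN_\rho T_1\le C\Xi$.

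Finally, remove the inhibition and run the matched coupling for time $C\log2N$. This makes $\mathbb E\mathsf d\le1/8$. By (2.2) and Lemmas 3.4 and 3.5, the entropy cost of this stage is at most
$$
C\sum_i\int\mathbb E(u^i_t)^2dt\le CN\int\max_j\mathbb E\delta^j(t)\,dt\le CN/\Lambda .
$$

By the chain rule and convexity of relative entropy, Proposition 4.1 applies with $\mathfrak h\le C\Xi$ and $T\le C\log2N$. Since $\Lambda\le N$ and $\log(1+x)/x$ decreases, $\Xi\ge\log(1+N)$. Thus $\lambda\ge e^{-C\Xi}$, and (4.2) with $k=N$ proves the claim. ∎

## 5 The stationary law and the mean-field limit

**Proof of Theorem 2.5(1).** Let $\phi$ be as in the statement. Since $\Delta\le D$, Proposition 3.6 gives $|P_s\phi(\mathbf y)-P_s\phi(\mathbf y')|\le C\mathsf d(\mathbf y,\mathbf y')$ for all $s\ge0$. By (4.1),
$$
|P_t\phi(\mathbf z)-P_t\phi(\mathbf z')|\le C(1+U(\mathbf z)+U(\mathbf z'))e^{-\lambda t}, \tag{5.1}
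$$
and $\lambda\ge e^{-C/\rho^2}$ by (4.3).

The metric $\Delta$ is complete. Indeed, one can glue optimal couplings along a sequence with summable increments and use the completeness of $\delta+|x-x'|$ on $E$.

Apply (4.1) to $\mathbf z$ and a random state of law $P_T(\mathbf z,\cdot)$. Gluing the resulting couplings gives random states $Y_n$ of law $P_{nT}(\mathbf z,\cdot)$ with $\sum_n\mathbb E\mathsf d(Y_n,Y_{n+1})<\infty$. They converge almost surely in $\Delta$ to some $Y$. Let $\pi$ be its law. Fatou's lemma gives $\pi(U)\le C$.

For any coupling of two states,
$$
D\le(1+U+U')\langle\delta\rangle+\langle|x-x'|\rangle+2\langle\delta\,|x'|\rangle .
$$
As $|x'|$ is integrable under $Y$, it follows that $D(Y_n,Y)\to0$. Using (5.1) for the middle equality, we obtain
$$
\pi(P_s\phi)=\lim_nP_{nT+s}\phi(\mathbf z)=\lim_nP_{nT}\phi(\mathbf z)=\pi(\phi).
$$
These test functions determine laws, so $\pi$ is stationary. Integrating (5.1) against $\pi(d\mathbf z')$ gives the stated rate. Uniqueness follows by dominated convergence. ∎

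**Proof of Theorem 2.5(2).** Let $Z^\infty$ be the limit process, and let $\bar Z\in E^N$ collect its $N$ conditionally independent neurons. Then $\bar Z$ solves the finite network with the added common current $e_t=H(Z^\infty_t)-H(\bar Z_t)$. Conditional independence and Lemma 3.2 give $\mathbb Ee_t^2\le C_{\mathbf z}/N$ for all $t$.

Put $s=(t-C_\rho\log2N)^+$. By (3.3) and Lemma 3.5, the law of $\bar Z$ on $[s,t+T]$ is within $C_{\rho,\mathbf z}((T+t-s)/N)^{1/2}$ of that of the finite network started from $\bar Z_s$. If $s=0$, we are done. Otherwise, use (4.2) with $k=N$ to compare the finite networks started from $\bar Z_s$ and from $Z_s$. By (4.3), a large choice of $C_\rho$ makes the laws of their potentials after time $t$ differ by at most $C_{\mathbf z}/N$. ∎

## 6 Lower bounds on the memory time

In both examples, all neurons start at potential $-\xi_+$. The two initial states differ only in their past spikes.

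### 6.1 A bistable population

**Proof of Theorem 2.4(2).** Put $\ell=\varsigma_++1$ and $J_n=(n\ell,(n+1)\ell]$. Call neuron $i$ *regular* in $J_n$ if
$$
\sigma|B^i_t-B^i_s|<\xi_-+A(t-s)/2\qquad\text{for all }t\in J_n,\ 0\le s<t.
$$
Let $\Theta_n(W)$ be the supremum of $|W_t-W_s|/((t-s)^{1/3}+t-s)$ over the same range. By Fernique's theorem, it has Gaussian tails uniformly in $n$. For large $A$, neuron $i$ is regular if $\rho\Theta_n(W^0)\le1$ and $\Theta_n(W^i)\le A^{1/4}$.

Recall that $N_\rho\le\min(N,\rho^{-2})$. By Hoeffding's inequality, outside an event of probability $C(m+1)e^{-cN_\rho}$, at most a fraction $A^{-3}$ of the neurons is irregular in each of $J_0,\dots,J_m$. We work outside this event.

First start with no past spikes. As long as $\alpha f\le1$, the drift on $[-\xi_-,0]$ is at most $-A/2$, so regular neurons cannot spike. Up to that time $f\le CA^{-3}$, with $C$ independent of $A$, and hence $\alpha f\le C/A<1$. Since $f$ is continuous, this persists to the end of $J_m$. At most a fraction $A^{-3}$ of the neurons spikes in $J_m$.

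Next give every neuron one past spike of age $\ell$. Put $f_0=\frac12\min_{[\ell,3\ell]}K$, so that $f\ge f_0$ on $J_0$ and $J_1$. Below the level $-2A/\mu$, the drift is at least $A$. A neuron that is regular in $J_n$ therefore stays above $-2A/\mu-\xi_-$ there.

Suppose that $f\ge f_0$ on $J_n$. A regular neuron without a spike in $J_n$ would be active during its last unit of time, and would rise by at least $A^2f_0-3A/2-\xi_-$. For large $A$ this is impossible. So all regular neurons spike in $J_n$, which gives $f\ge f_0$ on $J_{n+2}$. By induction, a fraction at least $1-A^{-3}$ spikes in $J_m$.

By exchangeability, the two probabilities that neuron $1$ spikes in $J_m$ differ by at least $1-2A^{-3}-C(m+1)e^{-cN_\rho}$. Take $m=\lfloor e^{cN_\rho/2}\rfloor$. ∎

The same proof applies to $N=\infty$, with conditional probabilities in place of fractions. For $\rho=0$, the exceptional event is then empty and the two initial states are never forgotten. Thus Theorem 2.5(1) needs $\rho>0$.

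### 6.2 A circuit that rejects the common noise

Take disjoint populations $\mathcal P$ and $\mathcal Q$ of size $n=\lfloor N/2\rfloor$. Let $\ell\ge t_d$ be a large constant, and put $y_*=\ell^{-1/2}$. Let $g_t$ be the number of spikes of $\mathcal P$ in $(t-\ell,t]$, minus that of $\mathcal Q$, divided by $n$. The neurons of $\mathcal P$ receive the input
$$
y_t=\sup_{s\le t-\ell}2^{-(t-\ell-s)/\ell}\min\{y_*,(g_s-\theta)^+\}, \tag{6.1}
$$
and all others receive input $0$. Here
$$
\theta=2^{-m}y_*,\qquad m=m_0+\lfloor\tfrac14\log\Lambda\rfloor,
$$
and the constant $m_0$ will be chosen after $\ell$.

Changing one spike list changes $g_s$ by at most $C\ell/n$, and only if the lists differ at an age at most $t-s+\ell$. Hence (G) holds with $\kappa=\ell^{-1}\log2$, $L=C\ell$ and $w_{ij}=1/N$.

We condition on the whole path $W^0$, and no longer on the marks. Block $j$ is now $[j\ell,(j+1)\ell]$. Let $R_j$ be the maximum of $\sigma\rho|W^0_t-W^0_{j\ell}|$ on it. For a neuron with a given input $y$ on this block, let $P^y_j$ be the transition kernel of $(x,r)$, and let $\varphi^y_j(x,r)$ be its expected number of spikes. We use the seminorm
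$$
[\psi]=\inf_{k\in\mathbb R}\sup_{(x,r)}\frac{|\psi(x,r)-k|}{1+|x|}.
$$

**Lemma 6.1 (Response of one neuron).** *There are $C,c>0$ independent of $\ell$, and for each large $\ell$ a number $r_\ell\in(0,1]$, with the following properties. If $0\le y\le\bar y\le y_*$, then*
$$
[P_j^0\psi]\le C(1+R_j)[\psi],\qquad |(P^y_j-P^0_j)\psi|\le C\sqrt\ell\,\bar y\,(1+|x|+R_j)[\psi]. \tag{6.2}
$$
*If also $R_j\le r_\ell$, then*
$$
[P_j^0\psi]\le\tfrac1{16}[\psi],\qquad[\varphi_j^0]\le C,\qquad\varphi^y_j-\varphi_j^0\ge c\ell\inf y-C\sqrt\ell\,\bar y\,(1+|x|). \tag{6.3}
$$

*Proof.* Measure time from the start of the block. Integrating the common noise by parts on each active period gives
$$
|X_t|\le e^{-\mu t}|x|+C(1+R_j)+\sigma_1\Big|\int_0^te^{-\mu(t-s)}\mathbf 1_{\{X_s<0\}}dW_s\Big|. \tag{6.4}
$$
Together with (3.1), this proves (6.2).

If $R_j<\xi_-/32$, the proof of Lemma 3.4 applies with the common path fixed. We use (6.4) in place of Lemma 3.2, and the indicator of not having met in place of $\delta$. Two neurons with zero input thus have a meeting time $S$ with
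$$
\mathbb E[\mathbf 1_{\{S>t\}}(1+|X_t|+|X'_t|)]\le Ce^{-ct}(1+|x|+|x'|),\qquad t\le\ell.
$$
Their spike counts differ by at most $1+(S\wedge\ell)/\varsigma_-$. This proves the first two bounds in (6.3).

For the last bound, suppose first that the common path is zero. The mean time $\tau(x)$ to reach threshold with zero input satisfies
$$
\tau(0)=0,\qquad\tau'(x)=-\frac2{\sigma_1^2}e^{\mu x^2/\sigma_1^2}\int_{-\infty}^xe^{-\mu v^2/\sigma_1^2}dv .
$$
So $\tau'$ is negative and bounded. Extend $\tau$ to refractory states by $r+\mathbb E\tau(-\xi)$. Its jumps have mean zero at resets, and mean $\bar\tau=\mathbb E\varsigma+\mathbb E\tau(-\xi)$ at spikes. Itô's formula gives
$$
\bar\tau\,\varphi_j^y=\ell+\mathbb E\int_0^\ell y_t|\tau'(X_t)|\mathbf 1_{\{X_t<0\}}dt+P^y_j\tau-\tau .
$$
Let $|x|\le\ell$ and $t\ge\ell/2$. By (6.4) and the first steering event in Lemma 3.4, the neuron is active and in a fixed bounded interval with probability bounded below. The expectation is therefore at least $c\ell\inf y$. Subtracting the identity for $y=0$ and using (6.2) proves the claim. For $|x|>\ell$, the claim follows by dropping the expectation and enlarging $C$.

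Finally, let $\mathcal N(w)$ be the spike count with zero input and common path $w$. By (3.1), passing from the zero path to $w$ changes $\varphi^y_j-\varphi^0_j$ by at most
$$
C\sqrt\ell\,\bar y\,\|\mathcal N(w)-\mathcal N(0)\|_2 .
$$
The norm is at most $C\ell$, which suffices for $|x|>\ell$.

For $|x|\le\ell$, the norm tends to zero uniformly as $\|w\|_\infty\to0$. To see this, index the marks by spike number. Compactify the initial states as the disjoint union of $[-\ell,0]$ and $[0,\varsigma_+]$, where the two added endpoints mean an immediate spike and an immediate reset. Take any sequence along which the initial state and $\sigma_1$ converge and $w\to0$. Almost surely, the limiting path crosses the threshold as soon as it reaches it, and has no spike at time $\ell$. Both counts thus converge to the same limit, and they are bounded. We can therefore choose $r_\ell$ so that the norm is at most $1$. ∎

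**Proof of Theorem 2.3(2).** In the first initial state, each neuron of $\mathcal P$ has one past spike of age $\ell$, and there are no other past spikes. In the second, there are none at all. Steps 1–4 concern the first state.

Put $Y_j=y_{j\ell}$, so that $Y_0=y_*$. The input on block $j$ is known at its start. By (6.1),
$$
Y_j/2\le y\le2Y_{j+1}\ \text{ on block }j,\qquad Y_{j+2}\ge\min\{y_*,\,g_{(j+1)\ell}-\theta\}. \tag{6.5}
$$

*Step 1: decomposing the signal.* Let $\nu_k^{\mathcal P}$ and $\nu_k^{\mathcal Q}$ be the empirical laws of $(x,r)$ at time $k\ell$. Fix $j$, and put $j_0=(j-m)^+$ and $\psi_k=P_k^0\cdots P_{j-1}^0\varphi_j^0$. Telescoping gives
$$
g_{(j+1)\ell}=\nu_j^{\mathcal P}(\varphi_j^y-\varphi_j^0)+\sum_{k=j_0}^{j-1}\nu_k^{\mathcal P}(P_k^y-P_k^0)\psi_{k+1}+(\nu_{j_0}^{\mathcal P}-\nu_{j_0}^{\mathcal Q})\psi_{j_0}+\mathcal M_j. \tag{6.6}
$$
The functions $\psi_k$ depend only on $W^0$, and the neurons are conditionally independent within each block. Thus $\mathcal M_j$ is a sum of at most $2n(m+1)$ martingale differences, each bounded by $C\ell/n$.

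*Step 2: the exceptional events.* Put $\zeta_l=C_2(1+R_l)\mathbf 1_{\{R_l>r_\ell\}}$. By Lemma 6.1, we can choose $C_2\ge1$, independent of $\ell$, so that
$$
[P_l^0\psi]\le\tfrac1{16}e^{\zeta_l}[\psi]\qquad\text{on every block.} \tag{6.7}
$$
Up to a horizon of $J\ge2m$ blocks, we require that:

- (a) $|\mathcal M_j|\le\theta$ for all $j$;
- (b) $U_{(k+1)\ell}\le U_{k\ell}/2+C(1+R_k)$ for all $k$, with $C$ independent of $\ell$;
- (c) the sum of $\zeta_l$ over any $i\ge m$ consecutive blocks is at most $i/100$.

By Azuma's inequality, (a) fails at a given $j$ with probability at most $2\exp(-c_\ell N4^{-m}/m)$. The stochastic integrals in (6.4) are conditionally independent and uniformly sub-Gaussian, so (b) fails at a given $k$ with probability at most $e^{-cN}$.

For (c), the $\zeta_l$ are independent and $\zeta_l\le C_\ell R_l^2$. Hence $\mathbb E\exp(c_\ell\zeta_l/\rho^2)\le2$ for a small $c_\ell$. For small $\rho$, a given interval of length $i$ therefore violates (c) with probability at most $e^{-c'_\ell i/\rho^2}$. For $\rho=0$, (c) is automatic.

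Now $m$ is of order $\log(1+\Lambda)$, and $m^24^m\le C\Lambda$. Also $\Xi\le N$ and $\rho^{-2}\ge N_\rho\ge n_0$. Once $\ell$ and $m_0$ are fixed and $n_0$ is large, (a)–(c) thus hold outside an event of probability $CJe^{-c\Xi}$. We assume them below.

*Step 3: most blocks amplify.* Call $j$ *good* if $\sum_{l=k}^j\zeta_l\le j-k$ for all $0\le k\le j$, and *bad* otherwise. A bad $j$ is the right endpoint of an interval whose length is at most twice its $\zeta$-sum. By (c), this interval has length less than $m$.

Given $m$ consecutive indices, select such intervals greedily from the right. They are disjoint, cover the bad indices, and lie within $2m$ consecutive blocks. By (c), at most $m/25$ of the $m$ indices are bad.

Let $j$ be good. Then $R_j\le r_\ell$. By (b), (6.3) and (6.7), for $k\le j$,
$$
R_k+U_{k\ell}\le C(1+j-k),\qquad[\psi_k]\le C5^{-(j-k)}.
$$
On block $k<j$, (6.5) gives $y\le2^{j-k}Y_j$. By (6.2), the sum in (6.6) has modulus at most $C\sqrt\ell\,Y_j$. The third term vanishes if $j_0=0$, and otherwise has modulus at most $C(1+m)5^{-m}$.

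If $Y_{j+1}\le4Y_j$, then $Y_j/2\le y\le8Y_j$ on block $j$. Hence (6.3) and (6.6) give
$$
g_{(j+1)\ell}\ge(c\ell-C\sqrt\ell)\,Y_j-C(1+m)5^{-m}-\theta,
$$
with $C,c$ independent of $\ell$. Fix $\ell$ so that $c\ell-C\sqrt\ell\ge5$. Then fix $m_0$ so that $C(1+m)5^{-m}\le\theta$ for all $m\ge m_0$. By (6.5),
$$
j\text{ good and }Y_j\ge\theta\quad\Longrightarrow\quad Y_{j+2}\ge\min\{y_*,2Y_j\}. \tag{6.8}
$$
If instead $Y_{j+1}>4Y_j$, then (6.8) follows from $Y_{j+2}\ge Y_{j+1}/2$.

*Step 4: the signal survives.* Consider $\omega_j=\log_2(y_*/Y_j)$ along even $j\le J$. It starts at zero and increases by at most $2$ per step. At a good index with $\omega_j\le m$, we have $\omega_{j+2}\le(\omega_j-1)^+$.

Assume inductively that $\omega\le m$ at all even indices before $j$. Let $i\le j$ be the last even index with $\omega_i=0$. There are at most $(j-i+m)/25$ bad indices in $[i,j)$, so
$$
\omega_j\le\frac{3(j-i+m)}{25}-\frac{j-i}2\le m .
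$$
Thus $Y_j\ge\theta$ for every even $j\le J$. By (6.1), $g$ must exceed $\theta$ somewhere in every subinterval of $[0,J\ell]$ of length $(m+4)\ell$.

*Step 5: the second initial state.* Until $g$ first exceeds $\theta$, the network agrees with an uncoupled one. In that network, the neurons are i.i.d. given $W^0$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to each of the at most $C\ell$ successive spike times in two adjacent blocks. Summing over blocks gives
$$
\mathbb P\Big(\sup_{t\le J\ell}g_t>\theta\Big)\le CJe^{-cN4^{-m}}\le CJe^{-c\Xi}.
$$

Take $J=\lfloor e^{c\Xi/2}\rfloor$, with $c$ small enough for both this bound and Step 2. For large $n_0$, we have $J\ge2(m+5)$, and both exceptional probabilities are below $1/4$.

Consider the event that $g$ exceeds $\theta$ during $[(J-m-4)\ell,J\ell]$. It is determined by the potentials after time $(J-m-5)\ell$. Its probabilities under the two initial states differ by more than $1/2$. Hence $\mathsf t_N\ge J\ell/2$, which proves the theorem. ∎
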